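# Certifying Lyapunov Stability of Smooth Black-Box Systems via Joint Verification: Exact Regional Lipschitz Bounds Save Half a Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of an unknown vector field can be certified from samples and Lipschitz bounds. The verifier of Hsieh, Waga and Suenaga accepts a separate bound for each region and compares each state with one sample at a time. For a Lyapunov function with margin $\varepsilon$ in dimension $n$, $O(\varepsilon^{-n})$ samples suffice. We ask how many of them good regional bounds can save.

Suppose that the field is $C^3$ and that the bounds exceed the norm of its Jacobian by at most $\eta\le1$. Then $O(\varepsilon^{-n}\sqrt{\varepsilon+\eta})$ samples suffice, provided that they are used jointly. Exact bounds thus lower the exponent to $n-\frac12$, and soundness still rests on the Lipschitz bounds alone. In every dimension $n\ge2$ we give a weakly damped polynomial system on which no sound method does better. On that system, verification with one sample at a time needs $\Omega(\varepsilon^{-n})$ samples even with exact bounds.

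We also classify weakly damped analytic Hamiltonian systems on an annulus around a center in the plane, when $\eta$ is a large fixed multiple of the damping $\varepsilon$. The optimal number of samples is $\Theta(1)$, $\Theta(\varepsilon^{-1})$ or $\Theta(\varepsilon^{-3/2})$.

## 1 Introduction

A Lyapunov function $V$ proves stability through the inequality $\nabla V\cdot f<0$. If $f$ can only be evaluated, this inequality must be carried from finitely many states to a continuum. Zhou et al. [2] do so with a Lipschitz bound and evenly spaced samples. Hsieh, Waga and Suenaga [1] sample on demand within counterexample-guided inductive synthesis (CEGIS). In their condition, each region may have its own Lipschitz bound and several samples, and the best single sample is used at each state.

It is natural to ask what the regional bounds are worth. *Can better bounds change the order of the number of samples, or only its constant?* Even an exact bound is typically of order one, so a margin $\varepsilon$ seems to force a spacing of order $\varepsilon$.

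This reasoning fails once samples are combined. Take a segment of length $h$ in the direction that $f$ stretches most. Two samples fix the ends of its image, and exact bounds limit the length of the image to within $O(h^3)$ of its chord. Like a taut string, the image can then move sideways by only $O(h^2)$. Spacing $\sqrt\varepsilon$ is therefore enough in this direction.

Our contributions are the following.

1. We give a joint verification condition and a sampling algorithm. For $C^3$ fields whose bounds have slack $\eta\le1$, it uses $O(\varepsilon^{-n}\sqrt{\varepsilon+\eta})$ samples (Theorem 1).
2. We prove matching lower bounds for weakly damped systems under pointwise nondegeneracy conditions. Theorem 2 concerns a given Lyapunov function. Theorem 3 concerns every proof of stability and assumes a family of closed undamped orbits.
3. We determine the optimal order for weakly damped planar analytic centers with slack $K\varepsilon$, where $K$ is a large constant (Theorem 4). With the single global bound $1+K\varepsilon$, the Van der Pol oscillator needs $\Theta(1)$ samples. The pendulum needs $\Theta(\varepsilon^{-3/2})$, against $\Theta(\varepsilon^{-2})$ for the condition of [1].

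**Paper Organization.** Section 2 fixes the model. Sections 3 and 4 present the condition and the algorithm. Section 5 states the lower bounds, Section 6 treats planar oscillators, and Section 7 concludes. Appendix A contains the complete proofs.

### 1.1 Related Works

*Table 1. Samples needed for Example 2 with exact regional bounds, as proved here.*

| Approach | Samples used at a state | Sample count |
|---|---|---|
| Regional condition [1] | one | $\Theta(\varepsilon^{-n})$ |
| Joint condition | several | $\Theta(\varepsilon^{-(n-1/2)})$ |
| Any sound method | unrestricted | $\Omega(\varepsilon^{-(n-1/2)})$ |

**Stability from Samples.** Tacchi, Lian and Jones [3] already use samples jointly, by intersecting the balls that a global Lipschitz bound places around the sampled outputs. We claim no novelty for that idea. To our knowledge, its effect on the sample exponent has not been determined. Siegelmann, Paganini and Mallada [4] bound the cost of verification from trajectories, which is a different query model.

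**Certified Lipschitz Optimization.** For scalar functions, Bachoc, Cesari and Gerchinovitz [5] and Zhao [6] characterize the cost of certification when the global bound has slack. A set of positive volume with margin $\varepsilon$ costs order $\varepsilon^{-n}$. An example in [5] shows that the cost can collapse without slack, and [6] finds the worst-case degradation of the lower bound as the slack vanishes. We obtain matching bounds for smooth vector fields down to zero slack.

**Lipschitz Extension.** The variance identity of Section 3 is familiar from proofs of Kirszbraun's theorem [7]. Our zero-slack perturbation adapts an idea of Sheffield and Smart [8, proof of Theorem 1.5], who lower local Lipschitz constants by straightening the images of the most stretched curves. We carry it out at two different length scales, make it vanish on arbitrary samples, and use it to close an orbit.

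## 2 Preliminaries

**Notations.** We use Euclidean and operator norms. The domain $\mathcal D\subset\mathbb R^n$ is open, bounded and convex and contains the origin. The region of interest $\mathcal X\subset\mathcal D\setminus\{0\}$ is compact. The singular values of $Df(x)$ are $\sigma_1(x)\ge\dots\ge\sigma_n(x)$. Smoothness is always meant on a neighborhood of $\overline{\mathcal D}$. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$, $\eta$ or the samples.

A *candidate* is a $C^1$ function $V$ with $V(0)=0$ and $V>0$ on $\mathcal X$. It is a *Lyapunov function* for $\dot x=f(x)$ if $\nabla V\cdot f<0$ on $\mathcal X$. Its *margin* is then $\min_{\mathcal X}(-p\cdot f)$, where $p=\nabla V/\|\nabla V\|$.

**Definition 1 (Lipschitz Profile).** A *profile* is an upper semicontinuous function $\ell:\mathcal D\to[0,L]$, where $L\ge1$. A Lipschitz field $g$ *obeys* $\ell$ if $\|Dg\|\le\ell$ almost everywhere. Given a finite set $S\subset\mathcal D$ of sampled states, $g$ is *consistent* if it obeys $\ell$ and agrees with $f$ on $S$.

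Regional bounds as in [1] yield a profile: at each state, take the infimum of the bounds valid on a neighborhood of it. Conversely, a profile yields the bound $\sup_{\mathcal R}\ell$ on every convex subdomain $\mathcal R$. Exact regional bounds correspond to $\ell=\|Df\|$.

The verifier knows $\ell$ and knows that $f$ obeys it. As in [1], the bounds are given, and the cost we study is the number of evaluations of $f$. By mollification, every $g$ obeying $\ell$ satisfies
$$\|g(x)-g(s)\|\le d(x,s):=\|x-s\|\int_0^1\ell(x+t(s-x))\,dt .$$

**Definition 2 (One-Sample Condition).** A candidate $V$ satisfies the *one-sample condition* if
$$\forall x\in\mathcal X\ \exists s\in S:\quad \nabla V(x)\cdot f(s)+\|\nabla V(x)\|\,d(x,s)<0. \tag{1}$$

For convex regions, such as simplices, the regional condition of [1] implies (1). Lower bounds for (1) therefore apply to it.

## 3 Black-Box Joint Verification

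For a probability vector $\lambda$ on $S$, put
$$y_\lambda=\sum_s\lambda_sf(s),\qquad r_\lambda(x)^2=\sum_s\lambda_s\big(d(x,s)^2-\|f(s)-y_\lambda\|^2\big).$$

**Definition 3 (Joint Condition).** A candidate $V$ satisfies the *joint condition* if
$$\forall x\in\mathcal X\ \exists\lambda:\quad\nabla V(x)\cdot y_\lambda+\|\nabla V(x)\|\,r_\lambda(x)<0. \tag{2}$$

Condition (1) is the case in which $\lambda$ is a point mass. On a simplex, another natural choice is the vector of barycentric coordinates of $x$.

**Proposition 1.** Every consistent $g$ satisfies $\|g(x)-y_\lambda\|\le r_\lambda(x)$. Hence (2) makes $V$ a Lyapunov function for every consistent field.

*Proof.* For every vector $y$,
$$\sum_s\lambda_s\|f(s)-y\|^2=\sum_s\lambda_s\|f(s)-y_\lambda\|^2+\|y-y_\lambda\|^2.$$
Take $y=g(x)$ and use $\|f(s)-g(x)\|\le d(x,s)$. ∎

Taking $y=f(x)$ instead gives the formula behind our upper bounds:
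$$r_\lambda(x)^2=\|y_\lambda-f(x)\|^2+\sum_s\lambda_s\Delta(x,s),\qquad \Delta(x,s):=d(x,s)^2-\|f(s)-f(x)\|^2. \tag{3}$$
The *defect* $\Delta$ measures how much of the Lipschitz bound is left unused between $x$ and $s$.

## 4 Sampling Along Singular Directions

**Algorithm 1.** Given a small accuracy $\varepsilon$, set $h=\sqrt\varepsilon$ and $b=\varepsilon/(4L\sqrt n)$. Process each cube $Q$ of side $h$, with center $z_Q\in h\mathbb Z^n$, that meets $\mathcal X$.

1. Form the matrix $\hat A$ with columns $(f(z_Q+he_i)-f(z_Q-he_i))/(2h)$. Let $v_1,\dots,v_n$ be its right singular vectors, by decreasing singular value.
2. For $1\le j\le n$ and $t\in\{b,2b,4b,\dots\}$ with $t\le h$, consider the grid through $z_Q$ with spacing $t$ along $v_1,\dots,v_j$ and spacing $b$ along the other $v_i$. Let $\Lambda(j,t)$ consist of the vertices of its boxes that meet $Q$.
3. Sample the sets $\Lambda(j,t)$ in increasing order of their *nominal size* $h^nt^{-j}b^{j-n}$. Stop when $\min_\lambda r_\lambda(x)\le\varepsilon$ for all $x\in Q$.

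The algorithm terminates for every $f$ obeying $\ell$, since the nearest vertex suffices when $t=b$. By Proposition 1, $p\cdot y_\lambda+r_\lambda\le p\cdot f+2r_\lambda$. So the resulting samples verify (2) for *every* candidate of margin greater than $2\varepsilon$, and they can be shared by the iterations of a CEGIS loop.

**Theorem 1.** Let $f$ be $C^3$ with $\|D^2f\|,\|D^3f\|\le B$. Suppose that
$$\sigma_1\le\ell\le\sigma_k+\eta\quad\text{on }\mathcal D,$$
where $1\le k\le n$ and $0\le\eta\le1$. Suppose also that $k\le2$ or that $\ell$ is constant. For $\varepsilon\le\varepsilon_0$, Algorithm 1 uses at most
$$C\,\varepsilon^{-n}(\varepsilon+\eta)^{k/2}$$
samples. Here $C$ and $\varepsilon_0$ depend only on $n,L,B,\mathcal X,\mathcal D$.

*Proof.* The defect is small along the leading singular directions. These directions may turn abruptly where singular values cross, but semiconvexity of $\sigma_1$ bounds the total loss. See Appendix A.1. ∎

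The algorithm is not told $B$, $k$ or $\eta$. The case $k=1$ requires no structure in the Jacobian.

## 5 Lower Bounds for Weakly Damped Systems

Small margins arise when a conservative system is lightly damped. From now on,
$$f=f_\varepsilon=f_0+\varepsilon f_1,\qquad \ell=\|Df_\varepsilon\|+\eta,\qquad 0\le\eta\le1,$$
where $f_0,f_1$ are smooth and vanish at the origin, and $\varepsilon$ is sufficiently small.

**Definition 4 (Sample Counts).** Let $N_{\rm one}$ and $N_{\rm joint}$ be the least $|S|$ for which some candidate satisfies (1) and (2), respectively. Let $N_{\rm any}$ be the least $|S|$ for which no consistent field has a closed orbit in $\mathcal X$.

Then $N_{\rm any}\le N_{\rm joint}\le N_{\rm one}$, and all three are monotone in $\ell$. A method that declares stability must exclude closed orbits in $\mathcal X$. If it never errs on fields obeying $\ell$, it needs at least $N_{\rm any}$ samples, whether or not it is adaptive, randomized or based on Lyapunov functions.

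Fix $x_0\in\operatorname{int}\mathcal X$ at which $Df_0$ has $\sigma_k>\sigma_{k+1}$. Let $P(x)$ and $\Pi(x)$ be the orthogonal projections onto the leading $k$ right and left singular directions of $Df_\varepsilon(x)$. They are smooth in $(x,\varepsilon)$ near $(x_0,0)$. For $k=1$, choose smooth unit fields $u,v$ with $Df_\varepsilon v=\sigma_1u$, and put
$$\kappa=(Du)\,v .$$
This vector is orthogonal to $u$. It points in the direction in which the images of the most stretched curves bend. Hypotheses "at $x_0$" refer to $\varepsilon=0$, and $K$ denotes a sufficiently large constant.

### 5.1 Certifying a Given Lyapunov Function

**Theorem 2.** Let $V=V_0+\varepsilon V_1$, where $V_0,V_1$ are $C^1$ and $\nabla V_0\cdot f_0=0$. Suppose that a vector $\nu_0$ satisfies $\Pi\nu_0=0$ and $\nabla V_0\cdot\nu_0>0$ at $x_0$. Assume either that $\eta\ge K\varepsilon$, or that $k=1$ and $\kappa\cdot\nu_0>0$ at $x_0$. If $V$ is a Lyapunov function for every consistent field, then
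$$|S|\ge c\,\varepsilon^{-n}(\varepsilon+\eta)^{k/2}.$$

*Proof.* See Appendix A.3. ∎

For $k=1$ and $n\ge3$, the hypotheses on $\nu_0$ can be met for all $\eta$ as soon as $u,\kappa,\nabla V_0$ are linearly independent at one point.

**Example 1 (Mechanical Systems).** Let $\dot q=z$ and $\dot z=-\nabla G(q)-\varepsilon z$, with $q,z\in\mathbb R^{n/2}$. Assume $G(0)=0$, $\nabla G(0)=0$ and $0\prec\nabla^2G\prec\mathrm{Id}$. The function $V=\frac12\|z\|^2+G(q)+\frac\varepsilon2q\cdot z$ has margin of order $\varepsilon$. The largest singular value of $Df_0$ is $1$, with multiplicity $n/2$. Apply Theorems 1 and 2 with $k=n/2$ and $\nu_0=(0,z)$. Under the global bound $1+K\varepsilon$, certifying $V$ on a region with nonempty interior takes $\Theta(\varepsilon^{-3n/4})$ samples.

### 5.2 Certifying Stability by Any Method

**Assumption 1 (Closed Orbits).** The $f_0$-orbit of $x_0$ has a neighborhood in $\mathcal X$ with smooth coordinates $(I,\vartheta)$ in which $f_0$ satisfies $\dot I=0$ and $\dot\vartheta>0$. Here $I$ ranges over a ball in $\mathbb R^{n-1}$ and $\vartheta\in\mathbb R/\mathbb Z$.

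Let $\xi=-\oint DI\,f_1\,dt$, integrated over that orbit. To first order, the damping changes $I$ by $-\varepsilon\xi$ in each turn.

**Theorem 3.** Suppose that Assumption 1 holds, and that $\sigma_1>\sigma_2$ and $u\cdot f_0\ne0$ at $x_0$. Let $\nu_0$ be the unique vector with $u\cdot\nu_0=0$ and $DI\,\nu_0=\xi$ at $x_0$.

1. If $\eta\ge K\varepsilon$, or if $\kappa\cdot\nu_0>0$ at $x_0$, then $N_{\rm any}\ge c\,\varepsilon^{-n}\sqrt{\varepsilon+\eta}$.
2. For every $\eta\in[0,1]$, we have $N_{\rm one}\ge c\,\varepsilon^{-n}$.

*Proof.* Each sample constrains our perturbation only on a thin ellipsoid. If these ellipsoids have little total volume, the perturbation can undo the damping along one orbit. See Appendix A.4. ∎

Let $J$ be a quarter-turn of the plane, in either direction.

**Example 2 (Sharpness in Every Dimension).** For $n\ge2$, let
$$H_0=x_1^2+\tfrac12x_2^2+\tfrac12x_1^2x_2,\qquad H=H_0+\tfrac12\sum_{i\ge3}x_i^2,$$
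and let $f_0=(J\nabla H_0,0)$ and $f_1=-\nabla H$. Take a small ball $\mathcal D$ around the origin and a shell $\mathcal X=\{a_1\le H\le a_2\}$ inside it. Then $H$ has margin of order $\varepsilon$.

At the origin, $\sigma_1=2$, $\sigma_2=1$, $v=e_1$ and $\kappa=Je_2$. Choose $x_0\in\operatorname{int}\mathcal X$ in the $(x_1,x_2)$-plane where $\nabla H$ points along $Je_2$. Then $\kappa\cdot\nabla H>0$ at $x_0$. Since $\kappa\perp u$, this also gives $u\cdot f_0\ne0$.

Take $I=(H_0,x_3,\dots,x_n)$. Then $\xi$ is a positive multiple of the first basis vector, so $\nu_0$ is a positive multiple of $\kappa$. Theorems 1 and 3 and a uniform grid give, uniformly in $\eta\in[0,1]$,
$$N_{\rm any},\,N_{\rm joint}=\Theta\big(\varepsilon^{-n}\sqrt{\varepsilon+\eta}\big),\qquad N_{\rm one}=\Theta(\varepsilon^{-n}).$$

## 6 Planar Oscillators

Let $n=2$ and $f_0=J\nabla H$, where $H$ is real analytic and $H(0)=0$. Assume that $H>0$ and $\nabla H\ne0$ on $\mathcal D\setminus\{0\}$. Let $\mathcal X=\{a_1\le H\le a_2\}$, where $0<a_1<a_2$ and $\{H\le a_2\}$ is compact in $\mathcal D$. Assume that $f_1$ dissipates energy on average: $\oint\nabla H\cdot f_1\,dt<0$ on every level curve in $\mathcal X$.

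**Theorem 4 (Trichotomy).** In this setting let $\eta=K\varepsilon$, with $K$ fixed and sufficiently large. Both $N_{\rm any}$ and $N_{\rm joint}$ are

- **(I)** $\Theta(1)$, if $H=\frac\omega2\|x\|^2$ for some $\omega>0$;
- **(II)** $\Theta(\varepsilon^{-1})$, if $H=F(\varrho)$ on $\mathcal X$, with $\varrho=\|x\|$, is not of type (I) and satisfies $|F''(\varrho)|\le F'(\varrho)/\varrho$ throughout $\mathcal X$;
- **(III)** $\Theta(\varepsilon^{-3/2})$ in all other cases.

In case (III), $N_{\rm one}=\Theta(\varepsilon^{-2})$.

*Proof.* See Appendix A.5. ∎

**Van der Pol.** Consider $\dot x_1=-x_2$, $\dot x_2=x_1+\varepsilon(x_1^2-1)x_2$ on an annulus of outer radius less than $2$. Since $\|Df_0\|\equiv1$, the global bound $1+K\varepsilon$ has slack of order $K\varepsilon$, and Theorem 4 applies by monotonicity. This is case (I): a bounded number of samples suffices as the margin tends to zero.

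**Pendulum.** Consider $\dot x_1=x_2$, $\dot x_2=-\sin x_1-\varepsilon x_2$ on an energy annulus inside the separatrix. Again $\|Df_0\|\equiv1$, so the same global bound applies. This is case (III), where joint verification improves $\varepsilon^{-2}$ to the optimal $\varepsilon^{-3/2}$.

## 7 Conclusion

For $C^3$ systems in dimension $n\ge2$, exact regional bounds lower the worst-case sample exponent from $n$ to exactly $n-\frac12$. In the worst case, this gain requires using samples jointly.

The gain in the exponent also requires slack that tends to zero. The Frobenius-norm bounds in the experiments of [1] generally have fixed slack, so our results favor operator-norm bounds. We have not accounted for solver time or for the cost of obtaining the bounds. For $n\ge3$, it remains open whether Theorem 3 extends to conservative systems without a family of closed orbits.

## Appendix A Complete Proofs

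### A.1 Proof for Theorem 1

**Lemma 1.** Let $O\subset\mathcal D$ be convex and let $T$ be a subspace. Suppose that for each unit $e\in T$ there is a unit $a$ with $a\cdot Df(x)e\ge\ell(x)-\theta$ on $O$. If $x,s\in O$ and $s-x=z'+z''$ with $z'\in T$, then
$$\Delta(x,s)\le4L\theta\|z'\|^2+2L^2\|z''\|^2 .$$

*Proof.* Let $\bar A$ and $\bar\ell$ be the averages of $Df$ and $\ell$ over $[x,s]$. The quadratic form $\Phi(z)=\bar\ell^2\|z\|^2-\|\bar Az\|^2$ is positive semidefinite. Thus
$$\Delta(x,s)=\Phi(z'+z'')\le2\Phi(z')+2\Phi(z'').$$
For unit $e\in T$ we have $\bar\ell-\|\bar Ae\|\le\theta$, so $\Phi(e)\le2L\theta$. Also $\Phi(z'')\le L^2\|z''\|^2$. ∎

For a cube $Q$, let $O$ be the ball of radius $2\sqrt n\,h$ around $z_Q$. It contains every box used for $Q$. Let $T=\operatorname{span}(v_1,\dots,v_k)$.

**Lemma 2.** Lemma 1 applies to $O$ and $T$ with numbers $\theta_Q\ge\varepsilon$ such that $\sum_Q\theta_Q\le Ch^{-n}(\varepsilon+\eta)$. If $\ell$ is constant, then $\theta_Q\le C(\varepsilon+\eta)$ for every $Q$.

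*Proof.* For unit $a,e$, the function $a\cdot Df(x)e$ has Hessian of norm at most $B$. As $\sigma_1$ is the maximum of these functions, $\tilde\sigma=\sigma_1+\frac B2\|x\|^2$ is convex. It is also $C$-Lipschitz. Write
$$\delta_i\varphi(z)=\varphi(z+2nhe_i)+\varphi(z-2nhe_i)-2\varphi(z).$$

Central differences give $\|\hat A-Df(z_Q)\|\le Ch^2$. So for each unit $e\in T$ there is a unit $a$ with
$$a\cdot Df(z_Q)e\ge\sigma_k(z_Q)-Ch^2\ge\sigma_1(z_Q)-\eta-Ch^2 .$$
The function $\varphi(x)=\sigma_1(x)-a\cdot Df(x)e+B\|x-z_Q\|^2$ is convex and nonnegative, and $\varphi(z_Q)\le\eta+Ch^2$. The ball $O$ lies in the convex hull of the points $z_Q\pm2nhe_i$, which belong to $\mathcal D$ for small $\varepsilon$. Bounding $\varphi$ by the sum of its values at these points gives, on $O$,
$$\varphi\le2n\varphi(z_Q)+\sum_i\delta_i\varphi(z_Q)\le C(\varepsilon+\eta)+\sum_i\delta_i\tilde\sigma(z_Q).$$
Since $\ell-a\cdot Df\,e\le\varphi+\eta$, we may take $\theta_Q=C(\varepsilon+\eta)+\sum_i\delta_i\tilde\sigma(z_Q)$ with $C\ge1$.

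On a grid line parallel to $e_i$, sum the nonnegative terms $\delta_i\tilde\sigma$ over all grid points from the first relevant center to the last. The sum telescopes to at most $4n$ first differences of $\tilde\sigma$, each $O(h)$. There are $O(h^{1-n})$ lines, so the total is $O(h^{-n}\varepsilon)$.

If $\ell$ is constant, then $\ell-\eta\le\sigma_1\le\ell$, and so $\delta_i\tilde\sigma\le2\eta+Ch^2$. ∎

Now take $x\in Q$ and a box of $\Lambda(k,t)$ containing it. Choose weights $\lambda$ on its vertices with mean $x$. Taylor's formula gives $\|y_\lambda-f(x)\|\le Ct^2$. By (3), Lemma 1 and $t^2\le\varepsilon\le\theta_Q$,
$$r_\lambda(x)^2\le Ct^4+4Ln\theta_Qt^2+2L^2nb^2\le C\theta_Qt^2+\varepsilon^2/8 .$$

The test therefore succeeds when $t\le c\varepsilon/\sqrt{\theta_Q}$, a threshold that we may take to be at most $h$. It also succeeds when $t=b$. So it succeeds for some available $t\ge c\varepsilon/(2\sqrt{\theta_Q})$, whose grid has nominal size at most $Ch^n\varepsilon^{-n}\theta_Q^{k/2}$.

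Actual sizes are at most a constant times nominal sizes, and for each $j$ the nominal sizes form a geometric sequence. Hence all samples for $Q$, including the $2n$ of Step 1, number at most $Ch^n\varepsilon^{-n}\theta_Q^{k/2}$. Sum over the $O(h^{-n})$ cubes. Use the first part of Lemma 2 and concavity if $k\le2$, and its second part if $\ell$ is constant. ∎

### A.2 Perturbations Hidden Between the Samples

**Lemma 3.** Let $\sigma_k(A)-\sigma_{k+1}(A)\ge4\gamma>0$, and let $P,\Pi$ be the leading singular projections of $A$. If $\|E\|\le\gamma$, then
$$\|A+E\|\le\|\Pi(A+E)P\|+\frac{\|EP\|^2+\|\Pi E\|^2}{2\gamma}.$$
For $k=1$, the first term equals $\sigma_1(A)+u\cdot Ev$.

*Proof.* Split $A+E$ into four blocks. The leading block has norm $\alpha\ge\sigma_1(A)-\gamma$. The off-diagonal blocks have norm at most $\beta=\max(\|EP\|,\|\Pi E\|)$. The last block has norm at most $\sigma_{k+1}(A)+\gamma\le\alpha-2\gamma$. Thus
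$$\|A+E\|\le\left\|\begin{pmatrix}\alpha&\beta\\ \beta&\alpha-2\gamma\end{pmatrix}\right\|=\alpha-\gamma+\sqrt{\gamma^2+\beta^2}\le\alpha+\frac{\beta^2}{2\gamma}.\qquad∎$$

Let $U'\subset U\subset\mathcal X$ be the open balls of radii $R$ and $2R$ around $x_0$. Choose $R\le1$ so small that the singular gap is at least a constant $4\gamma$ on $U$. In the rest of the appendix, $b$ and $h$ are parameters with $h^2\le b\le h\le R$. Define
$$\rho_s(x)^2=\frac{\|P(s)(x-s)\|^2}{h^2}+\frac{\|(\mathrm{Id}-P(s))(x-s)\|^2}{b^2},$$
$$\psi(x)=\min\Big\{1,\ \frac{\operatorname{dist}(x,U^c)}R,\ \min_{s\in S\cap U}\rho_s(x)\Big\}.$$
This function is $1/b$-Lipschitz and vanishes on $S$ and outside $U$. Moreover,
$$\|P\nabla\psi\|\le C/h\ \text{ a.e. in }U,\qquad \operatorname{vol}\big(U'\cap\{\psi<1\}\big)\le C|S|\,h^kb^{n-k}. \tag{4}$$

The second bound adds up the volumes of the ellipsoids $\{\rho_s<1\}$. For the first, $\nabla\psi$ is almost everywhere the gradient of a term attaining the minimum. Only the terms $\rho_s$ need checking. If $\rho_s(x)\le1$, then $\|x-s\|\le h$, so
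$$\|P(x)\nabla\rho_s\|\le\|P(s)\nabla\rho_s\|+Ch/b\le C/h .$$

**Lemma 4.** Let $\nu$ be a field on $U$ with $\Pi\nu=0$ and $\|\nu\|_{C^1}\le C$. Assume either that $\eta\ge K\varepsilon$, or that $k=1$ and $\kappa\cdot\nu\ge c$ on $U$. For any sufficiently large constant $M$, put
$$b=M\varepsilon,\qquad h=\max\big\{b,\ \varepsilon\sqrt{M/(\varepsilon+\eta)}\big\}.$$
Then $f_\varepsilon+\varepsilon\psi^2\nu$ is consistent for small $\varepsilon$, and
$$\operatorname{vol}\big(U'\cap\{\psi<1\}\big)\le C_M|S|\,\varepsilon^n(\varepsilon+\eta)^{-k/2}. \tag{5}$$

*Proof.* For small $\varepsilon$ we have $h^2\le b\le h\le R$, and (5) follows from (4). The perturbation vanishes on $S$. Its derivative is almost everywhere
$$E=2\varepsilon\psi\,\nu\nabla\psi^T+\varepsilon\psi^2D\nu .$$
With constants independent of $M$, we get
$$\|E\|\le C/M+C\varepsilon\le\gamma,\qquad \|EP\|\le C\varepsilon\psi/h,\qquad \|\Pi E\|\le C\varepsilon\psi^2 .$$
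The second term in Lemma 3 is thus at most $C\psi^2(\varepsilon+\eta)/M$.

If $\eta\ge K\varepsilon$, then for large $K$ and $M$,
$$\|Df_\varepsilon+E\|\le\sigma_1+C\varepsilon+C(\varepsilon+\eta)/M\le\sigma_1+\eta .$$

In the other case, differentiating $u\cdot\nu=0$ along $v$ gives $u\cdot Ev=-\varepsilon\psi^2\kappa\cdot\nu$. For large $M$,
$$\|Df_\varepsilon+E\|\le\sigma_1+\psi^2\big(-c\varepsilon+C(\varepsilon+\eta)/M\big)\le\sigma_1+\eta.\qquad∎$$

### A.3 Proof for Theorem 2

Take $\nu=a(\mathrm{Id}-\Pi)\nu_0$ with a constant $a>0$. For small $R$, Lemma 4 applies to $\nu$. Since $\nabla V\cdot f_\varepsilon=O(\varepsilon)$, a large $a$ gives $\nabla V\cdot(f_\varepsilon+\varepsilon\nu)>0$ on $U$. But $V$ decreases along the consistent field $f_\varepsilon+\varepsilon\psi^2\nu$. So $\psi<1$ throughout $U'$, and (5) gives the claim. ∎

### A.4 Proof for Theorem 3

**Lemma 5 (Closing an Orbit).** Under Assumption 1, fix $\delta>0$. For every sufficiently small $R$ there are constants $c_1>0$ and $0<t_1<t_2$ with the following property. Put
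$$Z=\{t\zeta:\ t_1\le t\le t_2,\ \|\zeta-\xi\|\le\delta\}.$$
Let $b\le c_1$. Let $\psi:\mathcal D\to[0,1]$ be any $1/b$-Lipschitz function that equals $1$ on at least half of the volume of $U'$. Let $w_\zeta$, for $\zeta\in Z$, be Lipschitz fields that are affine in $\zeta$ and satisfy, for some $m\in\{2,3\}$,
$$DI\,w_\zeta=\varepsilon\psi^m\zeta,\qquad \varepsilon+\sup\|w_\zeta\|\le c_1b .$$
Then some $f_\varepsilon+w_\zeta$ has a closed orbit in $\mathcal X$.

*Proof.* By Fubini's theorem in the coordinates $(I,\vartheta)$, some $f_0$-orbit $\Gamma$ through $U'$ spends time at least $\tau_0$ per period in $\{\psi=1\}$. The constant $\tau_0>0$ depends on $R$ but not on $\psi$. Let $T_0$ bound the periods of the orbits through $U'$.

Follow $f_\varepsilon+w_\zeta$ for one turn from a fixed point of $\Gamma$. Along this trajectory $\dot I=O(c_1b)$. For small $c_1$, it therefore stays within $b/2$ of the point of $\Gamma$ with the same $\vartheta$, and the two angular speeds differ by a factor of at most $2$. Hence
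$$\tau(\zeta):=\int\psi^m\,dt\in[\tau_0/16,\ 2T_0].$$
The change of $I$ over the turn is $\varepsilon\big(\tau(\zeta)\zeta-\xi(\zeta)\big)$, where $\xi(\zeta)=-\int DI\,f_1\,dt$. Also $\|\xi(\zeta)-\xi\|\le C(R+c_1)\le\delta$.

Set $t_1=1/(2T_0)$ and $t_2=16/\tau_0$. The continuous map $\zeta\mapsto\xi(\zeta)/\tau(\zeta)$ sends the compact convex set $Z$ into itself. Brouwer's theorem gives a fixed point, for which the trajectory closes. ∎

The kernel of $DI$ is spanned by $f_0$, and $u\cdot f_0\ne0$ near $x_0$. So there is a unique smooth field $\nu_\zeta$ on $U$, linear in $\zeta$, with $u\cdot\nu_\zeta=0$ and $DI\,\nu_\zeta=\zeta$.

**Part 1.** If $\kappa\cdot\nu_0>0$ at $x_0$, choose $\delta$ and $R$ so small that $\kappa\cdot\nu_\zeta\ge c$ on $U$ for all $\zeta\in Z$. If $\eta\ge K\varepsilon$, any $\delta$ will do.

Lemma 4 makes every $f_\varepsilon+\varepsilon\psi^2\nu_\zeta$ consistent. For large $M$, the size condition of Lemma 5 holds as well. If no consistent field has a closed orbit, then $\psi<1$ on at least half of $U'$. Now apply (5).

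**Part 2.** Let $V$ satisfy (1). We first show that
$$-p(x)\cdot f_\varepsilon(x)\ge c\min\{\operatorname{dist}(x,S),R\}\qquad(x\in U'). \tag{6}$$
For small $R$, every unit vector $p$ satisfies one of two alternatives throughout $U$:
$$|p\cdot f_\varepsilon|\ge c\qquad\text{or}\qquad\|Df_\varepsilon^Tp\|\le\sigma_1-c .$$
The first holds near $\pm u(x_0)$, because $u\cdot f_0\ne0$. The second holds for the remaining $p$, because $\sigma_1>\sigma_2$.

Apply this to $p=p(x)$. In the first case (6) follows from $p\cdot f_\varepsilon(x)<0$. In the second, let $s$ witness (1) and put $e=(s-x)/\|s-x\|$; the case $s=x$ is trivial. Then
$$-p\cdot f_\varepsilon(x)>\int_0^{\|s-x\|}\big(\ell+p\cdot Df_\varepsilon\,e\big)(x+te)\,dt .$$
The integrand is nonnegative, and it is at least $c$ for $t\le R$. This proves (6).

Now take $b=M\varepsilon$ and redefine $\psi=\min\{1,\operatorname{dist}(x,S\cup U'^c)/b\}$. Put $w_\zeta=\varepsilon\psi^2\nu_\zeta$. Then $\|w_\zeta\|\le C\varepsilon\psi$, while (6) gives $-p\cdot f_\varepsilon\ge cM\varepsilon\psi$. For large $M$, the function $V$ strictly decreases on $\mathcal X$ along every $f_\varepsilon+w_\zeta$, so none of these fields has a closed orbit there.

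By Lemma 5, $\psi<1$ on at least half of $U'$. That set has volume at most $C(|S|b^n+b)$. Hence $|S|\ge c\varepsilon^{-n}$. ∎

### A.5 Proof for Theorem 4

**A Lyapunov function.** We use first-order averaging. Let $\langle\cdot\rangle$ denote the time average over the closed $f_0$-orbit through a point. Integration along orbits gives a smooth $W$ with
$$\nabla W\cdot f_0=\langle\nabla H\cdot f_1\rangle-\nabla H\cdot f_1\quad\text{on }\mathcal X.$$
Extend $W$ so that it vanishes near the origin. Then $V=H+\varepsilon W$ satisfies $\nabla V\cdot f_\varepsilon=\varepsilon\langle\nabla H\cdot f_1\rangle+O(\varepsilon^2)$, so its margin is at least $c\varepsilon$.

**Classification.** The singular values of $Df_0$ are the absolute values of the eigenvalues of $\nabla^2H$. They coincide exactly where
$$\operatorname{tr}(\nabla^2H)\,\big((H_{11}-H_{22})^2+4H_{12}^2\big)=0 .$$
If this holds throughout $\mathcal X$, one factor vanishes on $\mathcal D$ by analyticity. The strict minimum at the origin rules out a harmonic $H$. Thus $H_{12}=0$ and $H_{11}=H_{22}$, which gives case (I).

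Otherwise $\sigma_1>\sigma_2$ on a dense open subset of $\mathcal X$. There $v$ is an eigenvector of $\nabla^2H$, $u=\pm Jv$ and $u\cdot f_0=\pm v\cdot\nabla H$. Suppose that $u\cdot f_0$ vanishes on this whole subset. Then $\nabla H$ is an eigenvector of $\nabla^2H$ there, and by analyticity on all of $\mathcal D\setminus\{0\}$.

The gradient lines of $H$ are therefore straight. Those descending within $\{H\le a_2\}$ tend to the origin, so they are radial, and $H=F(\varrho)$ there. The radial and tangential eigenvalues are $F''$ and $F'/\varrho$. Since $v$ is tangential, we are in case (II).

**Case (III).** By the classification, some interior point has $\sigma_1>\sigma_2$ and $u\cdot f_0\ne0$. Assumption 1 holds there with $I=H$. Theorem 3 gives both lower bounds. Theorem 1 with $k=1$ and a uniform grid give the upper bounds.

**Case (I).** Fix a small $t>0$, independent of $\varepsilon$. Choose a finite grid $S$ such that every point within distance $t$ of $\mathcal X$ is a convex combination of samples within distance $t$ of it.

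For $x\in\mathcal X$, take such weights $\lambda$ for the *shifted* point $x+tJp(x)$. Since $f_0(x)=\omega Jx$ and $\ell=\omega+O(\varepsilon)$,
$$y_\lambda-f_\varepsilon(x)=-\omega tp+O(\varepsilon t),\qquad \Delta(x,s)=O(\varepsilon t^2)$$
for the samples in use. By (3), $r_\lambda(x)\le\omega t+C\varepsilon t$. Thus
$$p\cdot y_\lambda+r_\lambda(x)\le-c\varepsilon+C\varepsilon t<0$$
for small $t$, and $N_{\rm joint}=O(1)$. Also $N_{\rm any}\ge1$, because $f_0$ obeys $\ell$ for large $K$.

**Case (II), upper bound.** Write $\omega(\varrho)=F'(\varrho)/\varrho$, so that $f_0(x)=\omega(\|x\|)Jx$. Sample $\mathcal X$ on a polar grid with $O(t^{-3})$ points, radial spacing at most $t^2$ and angular spacing at most $t$.

Let $x=\varrho\hat x\in\mathcal X$ with $\|\hat x\|=1$. Choose a sample $s$ with $|\|s\|-\varrho|\le t^2$ at an angle $\alpha\in[t,2t]$ from $x$, on the side where $\hat x\cdot Js=-\|s\|\sin\alpha$. Then $\|s-x\|=\|s\|\sin\alpha+O(t^3)$. The segment $[x,s]$ stays within $O(t^2)$ of the circle of radius $\varrho$, on which $\|Df_0\|=\omega(\varrho)$. Since $p=\hat x+O(\varepsilon)$,
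$$d(x,s)=\omega(\varrho)\|s\|\sin\alpha+O(t^3+\varepsilon t),$$
$$p\cdot(f_\varepsilon(s)-f_\varepsilon(x))=-\omega(\varrho)\|s\|\sin\alpha+O(t^3+\varepsilon t).$$
The leading terms cancel. So (1) holds for $t=c\varepsilon^{1/3}$, with $O(\varepsilon^{-1})$ samples.

**Case (II), lower bound.** Choose an interior point $x_0$ with $\sigma_1>\sigma_2$. In this step, define $u,v,\kappa,P$ and the cutoff $\psi$ of Appendix A.2 from $f_0$. Then $v=J\hat x$, $u=-\hat x$ and $\kappa=-v/\varrho$. In particular, $\kappa$ is nonzero and orthogonal to $\nabla H$.

Take $Z$ from Lemma 5 with $I=H$ and $\delta=1$. For a small constant $\mu>0$, define $h$ by $\varepsilon=\mu^2h^3$, set $b=h^2$, and put
$$w_\zeta=\mu h^2\psi^2\kappa+\varepsilon\psi^3\zeta\,\frac{\nabla H}{\|\nabla H\|^2}.$$
The first term frees part of the Lipschitz bound, and the second uses that part to add energy. By (4) and $u\cdot\kappa=0$, the derivative $E=Dw_\zeta$ satisfies
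$$\|E\|\le C\mu,\qquad\|Ev\|+\|E^Tu\|\le C\mu h\psi,\qquad u\cdot Ev\le h^2\psi^2\big(-\mu\|\kappa\|^2+C\mu^2\big).$$

For small $\mu$, Lemma 3 gives $\|Df_0+E\|\le\|Df_0\|$. So $f_\varepsilon+w_\zeta$ is consistent when $K\ge2\sup\|Df_1\|$. Moreover, $\nabla H\cdot w_\zeta=\varepsilon\psi^3\zeta$ and $\varepsilon+\sup\|w_\zeta\|\le C\mu b\le c_1b$.

If no consistent field has a closed orbit, Lemma 5 and (4) give $|S|\,hb\ge c$. Since $hb=\varepsilon/\mu^2$, we conclude that $N_{\rm any}\ge c/\varepsilon$. ∎
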